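\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tf}{\widetilde{f}}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\xa}{\xi_{\mathrm{aug}}}

\title{Representation Learnability of Nonlinear Self-Supervised Learning:\\ A Short Proof by an Invariant Box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-supervised learning (SSL) can retain features that a given classification task does not need. Yang, Li, Jiang and Li made this precise for a one-layer sigmoid network: on a data distribution with a label-related feature and a hidden feature, gradient descent converges to a local minimum whose two neurons nearly span both. We give a short, self-contained proof of their theorem. We show that one gradient step maps an explicit box into itself and contracts it. This fact yields the existence of the minimum, its location and the convergence rate together, so the inverse function theorem is not needed. The parameters, initialization region, learning rate and convergence rate are those of the original theorem. The error terms and the failure probability are smaller.
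\end{abstract}

\section{Introduction}

Self-supervised methods such as SimSiam \citep{chen2021} train an encoder to give similar outputs on two augmentations of one datapoint. No labels are involved, so one may hope that the encoder keeps features that a supervised learner would discard. \citet{liu2021} confirmed this in a linear model, where the optimal weights can be written down.

With a nonlinear encoder such a formula is not available. \citet{yang2023} treated this case for two sigmoid neurons. Their main theorem (their Theorem 1) locates a local minimum of the SSL loss, gives a linear rate at which gradient descent (GD) reaches it, and shows that it captures both features of the data. The proof uses nine lemmas. It constructs a minimum of a noiseless loss along an implicit curve, transfers it to the true loss by a quantitative inverse function theorem, and then invokes a separate convergence theorem.

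In this paper, one elementary observation replaces all three steps. Suppose that the Hessian lies between $\mu I$ and $\eta^{-1}I$ on a box, where $\mu>0$ and $\eta$ is the learning rate. Then each coordinate of the GD step is nondecreasing in its own variable, so the signs of the gradient on the faces decide whether the box is invariant. Our contributions are as follows.
\begin{enumerate}
\item We prove the whole theorem from three short lemmas. Beyond calculus and basic probability, we use only the contraction principle and Hoeffding's inequality.
\item We handle sampling error, datapoint noise and augmentation noise in one estimate, which covers both the gradient and the Hessian.
\item The same argument improves the distance to the noiseless minimum from $O(d^{-1/2})$ to $O(d^{-4/5})$, and the projection error from $O(d^{-1/5})$ to $O(d^{-7/5})$.
\end{enumerate}

\section{Related Work}

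\paragraph{Analyses of the weights learned by SSL.}
The closest work is \citet{yang2023}, whose data model builds on \citet{liu2021}. We know of no other proof of their theorem. We take from them the comparison with a noiseless loss, the numerical thresholds for the weights, and the sign properties of the sigmoid that make the noiseless loss locally convex. Everything we use is proved again below. Their paper also has a separate theorem on supervised learning, which is independent of the one treated here.

\paragraph{Analyses of empirical landscapes.}
\citet{mei2018} transfer critical points from a population risk to an empirical risk by comparing gradients and Hessians uniformly. Our Lemma~\ref{lem:noise} is a comparison of this kind. It needs no covering argument, because every datapoint is close to one of four fixed vectors.

\paragraph{Guarantees from invariant boxes.}
Opposite signs on opposite faces of a box are the hypothesis of the Poincar\'e--Miranda theorem \citep{miranda1940}. Invariant rectangles are a classical tool for reaction--diffusion systems \citep{chueh1977} and their difference schemes \citep{hoff1978}. A recent preprint \citep[Section 3.1]{true2026} also uses boundary signs to show that an unprojected gradient step maps a square into its interior. Lemma~\ref{lem:box} combines this known idea with the standard contraction proof of GD convergence. Our contribution is its application to the SSL loss.

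\section{Problem Formulation}

We recall the setting of \citet{yang2023}.

\subsection{Data Distribution}

Let $e_1,e_2$ be the first two coordinate vectors of $\R^d$. They are the label-related feature and the hidden feature, respectively. Put
\[
v_1=e_1,\qquad v_2=e_1+\tau e_2,\qquad v_3=-e_1,\qquad v_4=-e_1+\tau e_2 .
\]
The datapoints are $x_i=v_{l_i}+\rho\xi_i$ for $1\le i\le n$. The types $l_i$ are uniform on $\{1,2,3,4\}$, the noise is $\xi_i\sim\mathcal N(0,I)$, and all of these are independent. We write $n_l$ for the number of datapoints of type $l$.

\subsection{Model}

\paragraph{The SSL model.}
Let $\sigma(s)=1/(1+e^{-s})$, applied entrywise, and let $W=[w_1,w_2]^\top\in\R^{2\times d}$. The SSL loss and its noiseless version are
\begin{align*}
L(W)&=\alpha\|W\|_F^2-\frac1n\sum_{i=1}^n\E\,\big\langle\sigma(W(x_i+\xa)),\,\sigma(W(x_i+\xa'))\big\rangle,\\
\widetilde L(W)&=\alpha\|W\|_F^2-\frac14\sum_{l=1}^4\|\sigma(Wv_l)\|^2 .
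\end{align*}
The expectation is over independent augmentations $\xa,\xa'\sim\mathcal N(0,\rho^2I)$.

The two neurons do not interact. With $F(w,u,u')=\sigma(w^\top u)\,\sigma(w^\top u')$, define
\[
f(w)=\alpha\|w\|^2-\frac1n\sum_{i=1}^n\E\,F(w,x_i+\xa,x_i+\xa'),\qquad
\tf(w)=\alpha\|w\|^2-\frac14\sum_{l=1}^4F(w,v_l,v_l).
\]
Then $L(W)=f(w_1)+f(w_2)$ and $\widetilde L(W)=\tf(w_1)+\tf(w_2)$. Thus GD on $L$ is the iteration $w_j(t+1)=w_j(t)-\eta\nabla f(w_j(t))$ for $j=1,2$.

\paragraph{Definitions and notations.}
We write $w^{(k)}$ for the $k$-th coordinate of $w$ and $\partial_k$ for the corresponding partial derivative. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices and higher derivatives. All constants in $O(\cdot)$ are absolute.

\begin{definition}[Trapping box]
A box $K=\prod_{k=1}^d[p_k,q_k]$ \emph{traps} a function $g$ with margin $\gamma>0$ if, for every $k$ and every $w\in K$,
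\[
\partial_kg(w)\le-\gamma\ \text{ when } w^{(k)}=p_k,\qquad
\partial_kg(w)\ge\gamma\ \text{ when } w^{(k)}=q_k .
\]
\end{definition}

\section{SSL Learns Both Features Inside an Invariant Box}

\subsection{The Learning Ability of SSL}

Throughout the paper the parameters are
\begin{gather*}
\alpha=\frac1{800},\qquad \tau=\max\{7,d^{1/10}\},\qquad \rho=d^{-3/2},\qquad n=d^2,\\
\eta=\frac{2}{4\alpha+\tau^2+1.5},\qquad
\kappa=1+\frac{\tau^2+1.5+2d^{-0.1}}{2\alpha-d^{-0.1}} .
\end{gather*}
With $r=3d^{-0.49}$, the first neuron is initialized in
\[
D_1(\tau)=(3.1,3.9)\times(8.5/\tau,\,9/\tau)\times(-r,r)^{d-2}.
\]
The second is initialized in $D_2(\tau)$, the mirror image of $D_1(\tau)$ under $w^{(1)}\mapsto-w^{(1)}$.

\begin{theorem}\label{thm:main}
The loss $\widetilde L$ has a strict local minimum with rows
\[
\tw_1^*=a^*e_1+\frac{b^*}{\tau}e_2,\qquad \tw_2^*=-a^*e_1+\frac{b^*}{\tau}e_2,
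\qquad\text{where } a^*\in[3.1,3.9],\ b^*\ge9 .
\]
With probability $1-O(e^{-d^{1/5}})$, the loss $L$ has a strict local minimum $W^*=[w_1^*,w_2^*]^\top$ with the following properties for $j=1,2$.
\begin{enumerate}
\item[(i)] $\|w_j^*-\tw_j^*\|=O(d^{-4/5})$.
\item[(ii)] From every $(w_1(0),w_2(0))\in D_1(\tau)\times D_2(\tau)$, GD with learning rate $\eta$ satisfies
\[
\|w_j(t)-w_j^*\|\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^t\,\|w_j(0)-w_j^*\|\qquad\text{for all }t\ge0 .
\]
\item[(iii)] The orthogonal projection $\Pi$ onto $\mathrm{span}\{w_1^*,w_2^*\}$ satisfies $\|\Pi e_j\|\ge1-O(d^{-7/5})$.
\end{enumerate}
\end{theorem}

This contains Theorem 1 of \citet{yang2023}, which has failure probability $O(e^{-d^{1/10}})$, error $O(d^{-1/2})$ in (i), and error $O(\tau^3d^{-1/2})$ in (iii). In both versions the probabilistic claim concerns large $d$, since the constant in the failure probability absorbs any bounded range of $d$. The original proof also takes $d$ large (see its Lemmas 4 and 5), and the prescribed $\kappa$ is positive only for $d>400^{10}$.

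\subsection{Discussion}

\paragraph{What becomes simpler.}
The table compares the two proofs. Lemma numbers in the middle column are those of \citet{yang2023}.

\begin{center}\small
\begin{tabular}{@{}p{0.19\textwidth}p{0.45\textwidth}p{0.29\textwidth}@{}}
\toprule
Step & Original proof & This proof\\
\midrule
Minimum of $\widetilde L$ & Intermediate values along an implicit curve (Lemma 1) & Trapping box\\
Minimum of $L$ & Inverse function theorem with a Lipschitz Hessian (Lemmas 5, 7) & The same box\\
Convergence & Cited theorem (Lemma 9) & The same box\\
Hessian of $\widetilde L$ & Determinant inequalities (Lemma 2) & Sum of three rank-one terms\\
Noise & Intermediate loss, entrywise bounds and eigenvalue perturbation (Lemmas 3--5, 8) & One mean value estimate\\
Projection & Perturbed normal equations (Lemma 6) & The vectors $w_1^*\pm w_2^*$\\
\bottomrule
\end{tabular}
\end{center}

The original inverse function lemma is itself proved by contracting an auxiliary Newton-type map on a small ball. Here the contraction is the GD step, and its domain contains the whole initialization region. This is why one argument gives both existence and convergence.

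\paragraph{Why a box rather than a ball.}
The convergence lemma in the original proof requires Hessian bounds on the ball centered at $w_1^*$ that passes through $w_1(0)$. Its radius can exceed $0.3$. On the other hand, Eqs.~\eqref{eq:h} and \eqref{eq:g2} below give $b^*=O(\log\tau)$, so $w_1^{*(2)}\to0$ as $d\to\infty$. The ball can therefore leave the region $\tau w^{(2)}>8.5$ in which those bounds are proved. The invariant box supplies the fact needed at this point: the iterates stay where the bounds hold.

\subsection{Proof Sketch of Main Theorem}

We stretch the closure of $D_j(\tau)$ in the $e_2$ direction to a box $K_j$. A direct computation shows that $\tf$ is strongly convex on $K_j$ and is trapped with a margin of order $d^{-0.49}$. Noise changes the gradient by only $O(d^{-0.8})$ and the Hessian by $O(d^{-0.7})$, so both properties pass to $f$. The GD steps of $\tf$ and $f$ are then contractions of $K_j$, and their fixed points are $O(d^{-0.8})$ apart. Finally, $w_1^*-w_2^*$ is nearly parallel to $e_1$ and $w_1^*+w_2^*$ is nearly parallel to $e_2$. The appendix gives the complete proof.

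\section{Conclusion}

\paragraph{Summary.}
The learnability theorem for the sigmoid SSL model follows from a Hessian bound on a box and the signs of the gradient on its faces. Both are checked without noise, and both survive the noise.

\paragraph{Future work.}
The experiments of \citet{yang2023} suggest that correct signs at initialization usually suffice. Proving this would require following GD before it enters the box, which our argument does not do.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:main}}

Define
\[
K_1=[3.1,3.9]\times[8.5/\tau,\ \tau]\times[-r,r]^{d-2},
\]
and let $K_2$ be its mirror image under $w^{(1)}\mapsto-w^{(1)}$. This reflection permutes the $v_l$, so it preserves $\tf$. We have $D_j(\tau)\subset K_j$, and every $w\in K_j$ satisfies $\|w\|^2\le16+\tau^2+9d^{0.02}\le4\tau^2$.

The first lemma describes the noiseless loss on these boxes, and the second bounds the noise. Both are proved in Appendix~\ref{sec:aux}.

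\begin{lemma}\label{lem:clean}
On $K_j$ we have $2\alpha I\preceq\nabla^2\tf\preceq(\eta^{-1}-1)I$, and $\partial_2\tf(w)<0$ whenever $\tau w^{(2)}\le9$. The box $K_j$ traps $\tf$ with margin $10^{-4}d^{-0.49}$.
\end{lemma}

\begin{lemma}\label{lem:noise}
The function $f$ is $C^2$. With probability at least $1-8e^{-2\tau^2}-d^2e^{-d/2}$,
\[
\sup_{\|w\|\le2\tau}\|\nabla^mf(w)-\nabla^m\tf(w)\|=O(\tau^{m+1}/d)\qquad\text{for }m=1,2 .
\]
\end{lemma}

The third lemma turns such information into a minimum and a convergence rate.

\begin{lemma}\label{lem:box}
Let $g\in C^2(\R^d)$ and $\mu>0$. Suppose that a box $K$ traps $g$ and that $\mu I\preceq\nabla^2g\preceq\eta^{-1}I$ on $K$. Then $g$ has exactly one critical point $w^*$ in $K$, and it is a strict local minimum. The map $T(w)=w-\eta\nabla g(w)$ sends $K$ into $K$, and for all $w\in K$ and $t\ge0$,
\begin{equation}\label{eq:box}
\|T^t(w)-w^*\|\le(1-\eta\mu)^t\|w-w^*\|,\qquad \|w-w^*\|\le\|\nabla g(w)\|/\mu .
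\end{equation}
\end{lemma}

\begin{proof}
On $K$ the Jacobian $I-\eta\nabla^2g$ of $T$ lies between $0$ and $(1-\eta\mu)I$. Hence $T$ is $(1-\eta\mu)$-Lipschitz on the convex set $K$. The diagonal entries of the Jacobian are nonnegative, so $T(w)^{(k)}$ is nondecreasing in $w^{(k)}$.

Given $w\in K$ and $k$, let $w_-$ and $w_+$ be $w$ with its $k$-th coordinate replaced by $p_k$ and $q_k$. Trapping and monotonicity give
\[
p_k<T(w_-)^{(k)}\le T(w)^{(k)}\le T(w_+)^{(k)}<q_k .
\]
Thus $T$ is a contraction of $K$ into itself. By the contraction principle it has a unique fixed point $w^*\in K$, and the first inequality in \eqref{eq:box} follows. Fixed points of $T$ are exactly the critical points of $g$. Since $\nabla^2g(w^*)\succ0$, this one is a strict local minimum. The second inequality follows from
\[
\|w-w^*\|\le\|w-T(w)\|+\|T(w)-w^*\|\le\eta\|\nabla g(w)\|+(1-\eta\mu)\|w-w^*\| .\qedhere
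\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas~\ref{lem:clean} and~\ref{lem:box}, $\tf$ has a strict local minimum $\tw_1^*\in K_1$. Its coordinates with $k\ge3$ vanish because $\partial_k\tf=2\alpha w^{(k)}$. Also $\tau\tw_1^{*(2)}>9$, since otherwise $\partial_2\tf(\tw_1^*)<0$. Its mirror image $\tw_2^*\in K_2$ is a strict local minimum too. This proves the claim about $\widetilde L$.

For the rest we may assume that $d$ exceeds a large absolute constant, so $\tau=d^{1/10}$. We work on the event of Lemma~\ref{lem:noise}, which has probability $1-O(e^{-d^{1/5}})$. On $K_j$, the gradients of $f$ and $\tf$ differ by $O(d^{-0.8})$, which is less than half the margin $10^{-4}d^{-0.49}$. Their Hessians differ by $O(d^{-0.7})$, which is less than $d^{-0.1}<2\alpha$. So, by Lemma~\ref{lem:clean}, $K_j$ traps $f$ and
\[
\mu I\preceq\nabla^2f\preceq\eta^{-1}I\quad\text{on }K_j,\qquad\text{where }\mu=2\alpha-d^{-0.1}\ge\alpha .
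\]
Lemma~\ref{lem:box} gives a strict local minimum $w_j^*\in K_j$ of $f$. Hence $W^*$ is a strict local minimum of $L$.

(i) Since $\nabla\tf(\tw_j^*)=0$, Eq.~\eqref{eq:box} gives $\|\tw_j^*-w_j^*\|\le\|\nabla f(\tw_j^*)\|/\mu=O(d^{-4/5})$.

(ii) The definitions give $\kappa+1=2/(\eta\mu)$, that is, $\frac{\kappa-1}{\kappa+1}=1-\eta\mu$. Now apply Eq.~\eqref{eq:box} to $w_j(0)\in K_j$.

(iii) By (i), the vectors
\[
\frac{w_1^*-w_2^*}{2a^*}\qquad\text{and}\qquad\frac{\tau\,(w_1^*+w_2^*)}{2b^*}
\]
are within $O(\tau d^{-4/5})=O(d^{-7/10})$ of $e_1$ and $e_2$, respectively. Both lie in the range of $\Pi$. Therefore $\|\Pi e_j\|\ge\|\Pi e_j\|^2=1-\|e_j-\Pi e_j\|^2\ge1-O(d^{-7/5})$.
\end{proof}

\section{Detailed Formulas}

Only the derivatives of $\tf$ are needed explicitly. Let $h=\sigma\sigma'$. From $\sigma'=\sigma(1-\sigma)$ and $\sigma(-s)=1-\sigma(s)$ we get
\begin{gather}
1/h(s)=e^s+3+3e^{-s}+e^{-2s},\label{eq:h}\\
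-h'(s)=\sigma'(s)\,\sigma(s)\,(3\sigma(s)-2),\qquad -h'(s)-h'(-s)=\sigma'(s)\,(1-6\sigma'(s)).\label{eq:hp}
\end{gather}
Write $a=w^{(1)}$ and $b=\tau w^{(2)}$. The gradient $\nabla\tf=2\alpha w-\frac12\sum_lh(w^\top v_l)v_l$ has coordinates
\begin{align}
2\,\partial_1\tf&=\frac{a}{200}-h(a)+h(-a)+h(b-a)-h(b+a),\label{eq:g1}\\
\frac2\tau\,\partial_2\tf&=\frac{b}{200\tau^2}-h(b-a)-h(b+a),\label{eq:g2}
\end{align}
and $\partial_k\tf=2\alpha w^{(k)}$ for $k\ge3$. Since $v_3=-v_1$, the Hessian is
\begin{equation}\label{eq:hess}
\nabla^2\tf=2\alpha I+\tfrac12\big(c_1v_1v_1^\top+c_2v_2v_2^\top+c_4v_4v_4^\top\big),
\end{equation}
where $c_1=-h'(a)-h'(-a)$, $c_2=-h'(b+a)$ and $c_4=-h'(b-a)$.

\section{Auxiliary Lemmas}\label{sec:aux}

\begin{proof}[Proof of Lemma \ref{lem:clean}]
By symmetry it suffices to treat $K_1$. There $3.1\le a\le3.9$ and $8.5\le b\le\tau^2$, so $a$ and $b\pm a$ all exceed $3$.

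\emph{The Hessian.} For $s\ge3$ we have $\sigma(s)>0.9$ and $0<\sigma'(s)<0.1$. By Eq.~\eqref{eq:hp}, $h$ decreases on $[3,\infty)$ and $c_1,c_2,c_4\in(0,0.1)$. By Eq.~\eqref{eq:hess}, $\nabla^2\tf-2\alpha I$ is therefore positive semidefinite, with trace at most
\[
\frac{\tau^2+1.5}{10}\le\frac{\tau^2+1.5}{2}-1=\eta^{-1}-2\alpha-1 .
\]

\emph{The faces.} Substituting $22<e^{3.1}<23$, $e^{3.9}>49$, $e^{5.4}>200$ and $e^{5.9}<366$ into Eq.~\eqref{eq:h} gives
\[
h(3.1)>\tfrac1{27},\quad h(-3.1)<\tfrac1{400},\quad h(3.9)<\tfrac1{52},\quad h(5.4)<\tfrac1{200},\quad h(5.9)>\tfrac1{400}.
\]
We insert these into Eqs.~\eqref{eq:g1} and~\eqref{eq:g2}, using $\tau\ge7$, $0<h(s)<e^{-s}$, and the monotonicity of $h$:
\begin{align*}
a=3.1:&\qquad 2\,\partial_1\tf\le0.0155-h(3.1)+h(-3.1)+h(5.4)<-10^{-2},\\
a=3.9:&\qquad 2\,\partial_1\tf\ge0.0195-h(3.9)>2\cdot10^{-4},\\
b\le9:&\qquad \tfrac2\tau\,\partial_2\tf\le\tfrac9{9800}-h(5.9)<-10^{-3},\\
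b=\tau^2:&\qquad \tfrac2\tau\,\partial_2\tf\ge\tfrac1{200}-2h(45)>10^{-3}.
\end{align*}
The third line covers the face $b=8.5$. On the remaining faces $w^{(k)}=\pm r$ with $k\ge3$, we have $\partial_k\tf=\pm0.0075\,d^{-0.49}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
\emph{A derivative bound.} Let $D$ denote differentiation in all of $(w,u,u')\in\R^{3d}$. For $R\ge1$ and $m=1,2,3$,
\begin{equation}\label{eq:D}
\|D^mF(w,u,u')\|=O(R^m)\qquad\text{whenever }\|(w,u,u')\|\le R .
\end{equation}
Indeed, $F=S\circ B$ with $S(s,s')=\sigma(s)\sigma(s')$ and $B=(w^\top u,\,w^\top u')$. The derivatives of $S$ are bounded, because those of $\sigma$ are polynomials in $\sigma$. The quadratic map $B$ has $D^3B=0$, and Cauchy--Schwarz gives $\|DB\|=O(R)$ and $\|D^2B\|=O(1)$. By the chain rule, $D^mF$ is a sum of at most five terms, each a derivative of $S$ applied to at most $m$ derivatives of $B$. This proves Eq.~\eqref{eq:D}. Since Gaussian moments are finite, it also lets us differentiate under the expectation, so $f$ is $C^2$.

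\emph{The event.} Hoeffding's inequality states that $\Pr(|n_l/n-\frac14|>s)\le2e^{-2ns^2}$, and we take $s=\tau/d$. The variable $e^{\|\xi_i\|^2/4}$ has mean $2^{d/2}$, so Markov's inequality gives $\Pr(\|\xi_i\|^2>4d)\le2^{d/2}e^{-d}\le e^{-d/2}$. By a union bound, with the stated probability,
\[
|n_l/n-\tfrac14|\le\tau/d\ \text{ for all }l,\qquad \|\rho\xi_i\|\le2/d\ \text{ for all }i .
\]

\emph{The comparison.} Fix such a dataset, a point with $\|w\|\le2\tau$, and $m\in\{1,2\}$. Put
\[
G=\nabla_w^mF,\qquad y_l=(w,v_l,v_l),\qquad z_i=(0,\ \rho\xi_i+\xa,\ \rho\xi_i+\xa').
\]
Then $\|y_l\|\le3\tau$. Since $\E\|\xa\|^4=\rho^4d(d+2)\le3d^{-4}$, we also have $\E\|z_i\|^\nu=O(d^{-\nu})$ for $1\le\nu\le4$. By the definitions of $f$ and $\tf$,
\[
\nabla^m\tf(w)-\nabla^mf(w)=\sum_{l=1}^4\Big(\frac{n_l}n-\frac14\Big)G(y_l)+\frac1n\sum_{i=1}^n\E\big[G(y_{l_i}+z_i)-G(y_{l_i})\big].
\]
By Eq.~\eqref{eq:D}, the first sum has norm $O(\tau^m\cdot\tau/d)$. By Eq.~\eqref{eq:D} and the mean value inequality, each expectation in the second sum has norm
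\[
O\Big(\E\big[(3\tau+\|z_i\|)^{m+1}\|z_i\|\big]\Big)=O(\tau^{m+1}/d).
\]
Neither the event nor the constants depend on $w$, so the bound is uniform.
\end{proof}

\end{document}
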